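# A Counting Proof of the Sensitivity and Specificity Guarantees for a Ball-Covering Classifier

Claude

*Autonomous unpublished manuscript*

***Abstract*—Carè, Ramponi and Campi introduced a binary classifier whose sensitivity and specificity can be certified from the training set alone, provided that the data are independent and identically distributed and the features have a density. We give a short proof of their theorem, with the same assumptions and the same constants. The training points of one class are mixed with test points, and the algorithm is run by asking, one point at a time, which are the training points. The answers determine the training set, so by counting they form a uniformly random word, and the law of large numbers completes the proof. No auxiliary classifier, moment computation or theorem on sample compression is needed. The argument also bounds the failure probability for each class by the probability that uniform order statistics cross the chosen thresholds, which refines the original union bound.**

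***Index Terms*—Pattern recognition and classification; Statistical learning; Order statistics**

## I. Introduction

A binary classifier can be wrong in two ways, and in medical use the two errors seldom have the same cost. Its quality is therefore described by two numbers: the *sensitivity*, which is the probability of a correct answer on an instance of class 1, and the *specificity*, which is the same probability for class 0. When data are scarce, one would like to certify both without setting aside a validation sample.

Motivated by the treatment of ventricular fibrillation, Carè, Ramponi and Campi [6] obtained such certificates for a variant of the Guaranteed Error Machine [4]. Their algorithm covers the feature space with balls of alternating labels, and each conditional error probability is bounded by a Beta quantile indexed by a count of "support" points. The proof in [6] has four stages:

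1. A second algorithm is defined for each possible value of the count. It truncates or pads the construction to reach that value exactly.
2. The resulting classifiers are compared with the original one.
3. All moments of their probabilities of correct classification are computed, following [4], [5].
4. The Beta law is identified by uniqueness in the moment problem.

Calafiore [2] has recently put this method in a general form, which still uses padding and moments. In [3] he bounds the risk of "ordered" decision rules by a crossing probability for uniform order statistics, passing through a finite population whose size tends to infinity. That result is the closest in form to inequality (3) below. It assigns to complexity $s$ the order statistic of index $s+1$, which is sharp for the rules considered there. The theorem of [6] uses the index $s$ itself for the class that labels the last ball, so it does not follow by substituting the number of support points for $s$.

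The ideas we use have an older source. The balls are sequentially chosen *statistically equivalent blocks*, in the sense developed by Tukey [11], Fraser [7] and Kemperman [9]. It is classical that all allocations of a second sample to such blocks are equally likely; see [1], [8]. Recovering a Beta law from a growing test sample is also familiar in conformal prediction [10], and it is folklore that a shuffled deck remains uniformly shuffled when its cards are turned in an adaptive order.

The contribution of this paper is to observe that the algorithm of [6], with no modification, turns the cards of such a deck. One bijection then replaces the four stages above and handles all values of the count at once. None of the cited results is used in the proof. We need only the law of large numbers, Fatou's lemma, bounded convergence, and the distribution of a uniform order statistic.

## II. The classification algorithm

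Let $\mathscr T=((\mathbf x_1,y_1),\dots,(\mathbf x_N,y_N))$ consist of independent pairs in $\mathbb R^d\times\{0,1\}$ with a common law $\mathsf P$, under which the feature vector has a density. Both labels have positive probability, so that sensitivity and specificity are defined. A training point with label $j$ is called a *$j$-point*, and $N_j$ is the number of $j$-points.

The user supplies positive integers $c_0,c_1$ and an initial pair $(\mathbf x^*,y^*)$, which is either fixed or drawn independently of $\mathscr T$. The algorithm of [6] builds a list of labelled balls. A point is *uncovered* if it lies in none of the balls listed so far.¹

**Algorithm A**

1) Start with center $\mathbf x_c=\mathbf x^*$, label $\ell=y^*$, an empty list, and empty support sets $\mathscr S_0,\mathscr S_1$.
2) Repeat the following step.
   - a) If fewer than $c_{1-\ell}$ of the $(1-\ell)$-points are uncovered, put all the uncovered ones in $\mathscr S_{1-\ell}$, append the ball $\mathbb R^d$ with label $\ell$, and go to 3).
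   - b) Otherwise, put in $\mathscr S_{1-\ell}$ the $c_{1-\ell}$ uncovered $(1-\ell)$-points nearest to $\mathbf x_c$, and let $\hat{\mathbf x}$ be the farthest of them. Append the open ball with center $\mathbf x_c$ and radius $\|\hat{\mathbf x}-\mathbf x_c\|$, with label $\ell$. Set $\mathbf x_c\leftarrow\hat{\mathbf x}$ and $\ell\leftarrow1-\ell$.
3) Let $\hat y(\mathbf x)$ be the label of the first ball in the list that contains $\mathbf x$. Return $\hat y(\cdot)$ and
$$\mathbf k_0=\operatorname{card}(\mathscr S_0)+\ell,\qquad \mathbf k_1=\operatorname{card}(\mathscr S_1)+1-\ell .$$

Every ball after the first covers a previously uncovered training point, namely its center, so the algorithm terminates. In step 3), $\ell$ is the label of the last ball. A ball with label $j$ is called a *$j$-ball*.

The following is Theorem 2.1 of [6].

*Theorem 2.1:* Let $\beta_0,\beta_1\in(0,1)$. For $j\in\{0,1\}$, put $\varepsilon_j(0)=0$ and $\varepsilon_j(N_j+1)=1$, and for $1\le k\le N_j$ define $\varepsilon_j(k)$ by
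$$\int_{\varepsilon_j(k)}^1 f_{k,N_j}(p)\,dp=\frac{\beta_j}{N_j},$$
where $f_{k,n}$ is the $\mathrm{Beta}(k,n+1-k)$ density. Under the assumptions above, with probability at least $1-\beta_0-\beta_1$ over the training data, the output of Algorithm A satisfies both
$$\mathsf P[\hat y(\mathbf x)=1\mid y=0]\le\varepsilon_0(\mathbf k_0), \tag{1}$$
$$\mathsf P[\hat y(\mathbf x)=0\mid y=1]\le\varepsilon_1(\mathbf k_1), \tag{2}$$
where $(\mathbf x,y)$ is a fresh pair with law $\mathsf P$. □

¹ Spheres have Lebesgue measure zero. Hence, almost surely, $\mathbf x^*$, the training points and the test points of Section III are distinct, and no two of them are equidistant from a third. We discard the exceptional null event throughout.

## III. Proof of the main theorem

Exchanging the names of the labels turns (1) into (2), so it suffices to show that (1) fails with probability at most $\beta_0$. Condition on the initial pair, on all the labels, and on the positions of the 1-points, and write $\mathbb P$ for the resulting probability. The set $S$ of 0-points then consists of $n=N_0$ independent draws from $\mathsf P_0$, the law of $\mathbf x$ given $y=0$.

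Let $V=\mathsf P_0[\hat y(\mathbf x)=1]$, and let $U_{(1)}<\dots<U_{(n)}$ be the order statistics of independent uniform variables $U_1,\dots,U_n$ on $(0,1)$. We shall prove that
$$\mathbb P[V>\varepsilon_0(\mathbf k_0)]\le\mathbb P\big[U_{(k)}>\varepsilon_0(k)\text{ for some }1\le k\le n\big]. \tag{3}$$
Since $U_{(k)}$ has density $f_{k,n}$, the right-hand side is at most $\beta_0$ by the union bound. Averaging over the conditioning then gives the theorem.

The event $V>\varepsilon_0(\mathbf k_0)$ requires $1\le\mathbf k_0\le n$. Indeed, if $\mathbf k_0=n+1$ the bound equals 1, and if $\mathbf k_0=0$ there is no 1-ball, so that $V=0$.

**The answers form a uniform word.** Draw test points $\mathbf z_1,\mathbf z_2,\dots$ from $\mathsf P_0$, independently of each other and of $S$. Fix $m$ and form the unordered pool $Z=S\cup\{\mathbf z_1,\dots,\mathbf z_m\}$. By exchangeability, given $Z$, the set $S$ is uniform among the $n$-element subsets of $Z$.

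Consider an observer who knows $Z$, the initial pair and the 1-points, and who learns about $S$ only by asking whether a given point of $Z$ belongs to it. The observer can run Algorithm A on the training data as follows.

1) A 0-ball and the center that follows it are determined by the current center, the earlier balls and the 1-points. No question is needed.
2) For a 1-ball, ask about the uncovered points of $Z$ in order of increasing distance from the center, and stop at the $c_0$-th "yes". The point that receives this answer is $\hat{\mathbf x}$. If the uncovered points run out first, the ball is $\mathbb R^d$.

No point is queried twice, because a queried point either lies in the current ball or is the center of the next one. When the algorithm has ended, let the observer ask about the remaining points of $Z$ in lexicographic order. The successive answers form a word $w$ with $n$ letters "yes" and $m$ letters "no".

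Given $Z$, each question is determined by the previous answers. From $w$ one can therefore replay all the questions and recover $S$, so the map $S\mapsto w$ is injective. There are $\binom{n+m}{n}$ subsets and equally many words, so the map is a bijection. Hence *$w$ is uniformly distributed*.

**The word bounds the errors.** Let $M_m$ be the number of points among $\mathbf z_1,\dots,\mathbf z_m$ that are classified as 1. Let $G_{k,m}$ be the number of letters "no" that precede the $k$-th "yes" in $w$. We claim that
$$M_m\le G_{\mathbf k_0,m}\qquad\text{whenever }1\le\mathbf k_0\le n. \tag{4}$$

A test point classified as 1 is first covered by a 1-ball, so it receives its "no" while the algorithm is running. The points that receive a "yes" during the run are exactly those of $\mathscr S_0$. There are two cases.

- If the last ball has label 1, then $\mathbf k_0=\operatorname{card}(\mathscr S_0)+1$, and the $\mathbf k_0$-th "yes" comes after the run.
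- If the last ball has label 0, then $\mathbf k_0=\operatorname{card}(\mathscr S_0)$ and the questions for every 1-ball end with a "yes". The $\mathbf k_0$-th "yes" is thus the last answer of the run.

In both cases every "no" of the run precedes the $\mathbf k_0$-th "yes", which proves (4).

**Passage to the limit.** By the law of large numbers, applied conditionally on $S$, we have $M_m/m\to V$ almost surely. On the event $V>\varepsilon_0(\mathbf k_0)$, inequality (4) therefore gives $G_{\mathbf k_0,m}/m>\varepsilon_0(\mathbf k_0)$ for all large $m$. By Fatou's lemma,
$$\mathbb P[V>\varepsilon_0(\mathbf k_0)]\le\liminf_{m\to\infty}\mathbb P\big[G_{k,m}/m>\varepsilon_0(k)\text{ for some }1\le k\le n\big]. \tag{5}$$

The probability on the right depends only on the law of $w$, so we may compute it from any uniform word. Take further independent uniform variables $W_1,W_2,\dots$, sort $U_1,\dots,U_n,W_1,\dots,W_m$, and write "yes" for each $U$ and "no" for each $W$. This word is uniform, and for it the law of large numbers gives
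$$\frac{G_{k,m}}m=\frac{\operatorname{card}\{i\le m:W_i<U_{(k)}\}}m\longrightarrow U_{(k)}\quad\text{almost surely.}$$
Since $\mathbb P[U_{(k)}=\varepsilon_0(k)]=0$ for every $k$, bounded convergence shows that the right-hand side of (5) equals that of (3). This proves the theorem. □

## IV. An example and a refinement

### A. The bijection on a small pool

Take $d=1$, $c_0=c_1=1$ and $(\mathbf x^*,y^*)=(0,1)$, with a single 1-point at $10$. Let $Z=\{-9,1,4,13\}$ and $n=m=2$. Table I lists the six possible sets $S$, each of which gives $\mathbf k_0=2$. The order of the questions changes with $S$, yet every word appears exactly once. In this example (4) holds with equality.

| $S$ | Order of the questions | $w$ | $M_2$ | $G_{2,2}$ |
|---|---|---|---|---|
| $\{1,13\}$ | $1,\ 13,\ (-9),\ (4)$ | ●●○○ | 0 | 0 |
| $\{-9,1\}$ | $1,\ 13,\ -9,\ (4)$ | ●○●○ | 1 | 1 |
| $\{1,4\}$ | $1,\ 13,\ -9,\ (4)$ | ●○○● | 2 | 2 |
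| $\{4,13\}$ | $1,\ 4,\ 13,\ (-9)$ | ○●●○ | 1 | 1 |
| $\{-9,4\}$ | $1,\ 4,\ 13,\ -9$ | ○●○● | 2 | 2 |
| $\{-9,13\}$ | $1,\ 4,\ -9,\ 13$ | ○○●● | 2 | 2 |

TABLE I: ● stands for "yes" and ○ for "no". Points in parentheses are queried after the algorithm has ended.

### B. Other thresholds

The values $\varepsilon_0(1),\dots,\varepsilon_0(n)$ played no role in the proof of (3). The inequality thus holds, conditionally on $N_0=n$, for any thresholds in $[0,1]$ that depend only on $k$ and $n$, with $\varepsilon_0(0)=0$ and $\varepsilon_0(n+1)=1$. In particular, the level $\beta_0/N_0$ in Theorem 2.1 may be replaced by any level $\alpha$ whose quantiles keep the right-hand side of (3) at most $\beta_0$.

For $N_0\ge2$ this is a strict improvement. The events $U_{(k)}>\varepsilon_0(k)$ overlap with positive probability, so the union bound is strict. Raising the level by $\delta$ increases the probability of their union by at most $N_0\delta$, so some $\alpha>\beta_0/N_0$ is admissible. The same applies to class 1.

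## V. Conclusions

We have proved the sensitivity and specificity theorem of [6], under its original assumptions, by a counting argument. The proof uses two properties of the algorithm. Each question is determined by the earlier answers, which makes the word uniform. Each misclassified test point is queried before the $\mathbf k_0$-th training point, which ties the error to an order statistic. The second property also explains the term $\ell$ in the definition of $\mathbf k_0$: when the last ball has label 1, the run ends while the observer is still waiting for the next "yes".

## References

[1] T. W. Anderson. Some nonparametric multivariate procedures based on statistically equivalent blocks. In P. R. Krishnaiah, editor, *Multivariate Analysis*. Academic Press, 1966.

[2] G. C. Calafiore. Exact risk-complexity laws for projective boundaries in scenario optimization and distribution-free certification. arXiv:2609.01355, 2026.

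[3] G. C. Calafiore. Foundations and limits of risk guarantees for scenario decisions. arXiv:2612.34351, 2026.

[4] M. C. Campi. Classification with guaranteed probability of error. *Machine Learning*, 80(1):63–84, 2010.

[5] A. Carè, S. Garatti, and M. C. Campi. Scenario min-max optimization and the risk of empirical costs. *SIAM Journal on Optimization*, 25(4):2061–2080, 2015.

[6] A. Carè, F. A. Ramponi, and M. C. Campi. A new classification algorithm with guaranteed sensitivity and specificity for medical applications. *IEEE Control Systems Letters*, 2018. DOI 10.1109/LCSYS.2018.2840427.

[7] D. A. S. Fraser. Sequentially determined statistically equivalent blocks. *Annals of Mathematical Statistics*, 22(3):372–381, 1951.

[8] C. Holcombe. The building blocks of classical nonparametric two-sample testing procedures: statistically equivalent blocks. arXiv:2501.10844, 2025.

[9] J. H. B. Kemperman. Generalized tolerance limits. *Annals of Mathematical Statistics*, 27(1):180–186, 1956.

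[10] P. C. Marques F. Universal distribution of the empirical coverage in split conformal prediction. arXiv:2303.02770, 2023.

[11] J. W. Tukey. Non-parametric estimation II. Statistically equivalent blocks and tolerance regions: the continuous case. *Annals of Mathematical Statistics*, 18(4):529–539, 1947.
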